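\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Locating danger in agent-only gridworlds \\ by cancelling steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gridworlds are a standard model for agents sharing a space, and their states can be assembled into a cube complex. For planar gridworlds containing only agents, Burns \& Tang showed that their \emph{modified state complex} can fail \emph{Gromov's Link Condition} only through a hollow triangle or tetrahedron, and only when two agents are a knight move or a $2$--step bishop move apart. We give a simpler proof of this theorem. A failure is recorded as an equation between two sums of unit steps. In a minimal failure no direction occurs twice, since it could be cancelled from both sides. There are only four directions, so both conclusions follow at once. This cancellation replaces the classification of low-dimensional simplices, the induction, and the five cases of the original proof.
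\end{abstract}

\section{Introduction}\label{sec:intro}

A system with many moving parts can be studied through a single space whose points are its configurations. When the system is discrete, the \emph{state complexes} of Abrams, Ghrist \& Peterson \cite{AG04,GP07} provide such a space, with one cube for each family of independent actions. These complexes are always non-positively curved (NPC). Burns \& Tang \cite{BT23} adapted the construction to gridworlds by also filling in the loop that one agent makes around a $2\times2$ block, which they call a \emph{dance}. The resulting complex need not be NPC. Their main theorem (Theorem \ref{thm:main} below) shows that, in agent-only gridworlds, every defect comes from one of two arrangements of a pair of agents at risk of colliding.

Our contribution is a short, self-contained proof of that theorem. The only earlier proof we know of is the original one \cite[Appendix A.2]{BT23}.\footnote{Numbered references to \cite{BT23} and \cite{ABKMS23} follow the arXiv versions.} It lists the eight kinds of simplex of dimension at most three in a link, and handles sets of five or more moves by induction. It then examines triples of moves in two cases and quadruples in three, finding the knight and the bishop separately. We instead show that \emph{a minimal failure never uses the same direction twice}. This bounds the size of the failure and determines the relative position of the agents in a single step, whatever the dimension.

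Our starting point is shared with earlier work. The fact that independence of actions can be tested two at a time underlies both \cite[Theorem 4.4]{GP07} and the induction in \cite{BT23}. It also appears in the study of hard squares in a rectangle by Alpert, Bauer, Kahle, MacPherson \& Spendlove \cite{ABKMS23}. Their cubes are arrangements of non-overlapping rectangles with sides of length $1$ or $2$, so forgetting the labels in their complex gives the modified state complex of a rectangular room (see \cite{AGK25} for this unlabelled version). They test overlaps in coordinates \cite[Lemma 3.1]{ABKMS23}, and their Lemma 4.3 implies that the part of a link spanned by leftward and downward moves is flag. What we add is the cancellation, which treats all four directions together.

\section{States and moves in a gridworld}\label{sec:states}

We identify the \emph{cells} of a gridworld with the points of a set $R\subseteq\mathbb{Z}^2$, the \emph{room}. Usually $R$ is a rectangle, but its shape will not matter. In an \emph{agent-only} gridworld, a \emph{state} labels finitely many cells \texttt{`agent'} and all the others \texttt{`floor'}. At a given state, we name each agent by the cell it occupies.

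A \emph{direction} is one of the four vectors $\pm(1,0)$, $\pm(0,1)$. A \emph{move} exchanges an agent label and a floor label on two neighbouring cells, which form its \emph{support}. The moves \emph{admissible} at a state are thus the pairs $(a,e)$ where $a$ is an agent, $e$ is a direction, and $a+e$ is a floor cell. The support of $(a,e)$ is $\{a,\,a+e\}$.

\begin{definition}[State graph \cite{AG04,GP07}]
The \emph{state graph} has a vertex for each state, and an edge between two states whenever one move turns the first into the second.
\end{definition}

\section{Adding dances}\label{sec:dances}

A \emph{dance} consists of a $2\times2$ block of cells, its \emph{support}, together with the four moves which carry a lone agent around the block. It is \emph{admissible} at a state if the block holds one agent and three floor cells. If that agent is $a$, then the support is
\[
\{a,\ a+e,\ a+f,\ a+e+f\}
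\]
for a unique pair of perpendicular directions $\{e,f\}$. We call $(a,e)$ and $(a,f)$ the \emph{opening moves} of the dance at this state. A set of admissible moves and dances \emph{commutes} if no two of its members have overlapping supports.

\begin{definition}[Modified state complex \cite{BT23}]\label{def:complex}
A commuting set of $l$ moves and $m$ dances at a state gives $2^l4^m$ states, by placing each participating agent anywhere in its support. The \emph{modified state complex} $\mathcal{S}'$ is obtained from the state graph by spanning each such family of states with an $(l+2m)$--cube, namely the product of an edge for each move and a square for each dance.
\end{definition}

\section{Gromov's Link Condition}\label{sec:link}

The curvature of a cube complex at a vertex $v$ is governed by a simplicial complex, the \emph{link} $lk(v)$. We say that $lk(v)$ satisfies \emph{Gromov's Link Condition} if it is flag. By a theorem of Gromov \cite{Gro87} (see \cite[Theorem II.5.20]{BH99}), a finite-dimensional cube complex is NPC exactly when this holds at every vertex. That result is motivation only, and our proofs do not use it. Links, flag complexes, and empty simplices are defined in Appendix \ref{app:background}.

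\begin{theorem}[Burns \& Tang {\cite[Theorem 5.2]{BT23}}]\label{thm:main}
For every state $v$ of an agent-only gridworld, the link $lk(v)$ in $\mathcal{S}'$ has the following properties.
\begin{itemize}
\item It fails Gromov's Link Condition exactly when it contains an empty $2$--simplex or an empty $3$--simplex.
\item If it fails, then two agents of $v$ are a knight move or a $2$--step bishop move apart, in one of the patterns of Figure \ref{fig:patterns}.
\end{itemize}
\end{theorem}

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|c|c|c|}
\hline
\cdot & \times & b\\ \hline
a & \cdot & \\ \hline
\end{array}
\qquad\qquad\qquad
\begin{array}{|c|c|c|}
\hline
 & \cdot & b\\ \hline
\cdot & \times & \cdot\\ \hline
a & \cdot & \\ \hline
\end{array}
\]
\caption{The knight pattern (left) and the bishop pattern (right), up to rotation and reflection. The agents are $a$ and $b$, cells marked $\cdot$ or $\times$ are floor, and blank positions are unconstrained. A dance of $a$ overlaps a move of $b$ (left) or a dance of $b$ (right) in the cell $\times$.}
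\label{fig:patterns}
\end{figure}

The proof is in Appendix \ref{app:proof}. Informally, a failure means that two agents can reach the same cell. If both use a step north to get there, say, then both can skip that step and they still meet, one cell further south. In a minimal failure the two agents therefore use different directions. Sharing out three directions between them gives the knight, and sharing out all four gives the bishop.

\section{Examples and applications}\label{sec:examples}

Burns \& Tang observed that both patterns do cause failures \cite[Figure 7]{BT23}. This converse is not needed for Theorem \ref{thm:main}, but the same equation verifies it (Appendix \ref{app:converse}), and so we can list the failures exactly.

\begin{proposition}\label{prop:exact}
Let $v$ be a state of an agent-only gridworld. The empty simplices of $lk(v)$ are precisely the sets obtained from an occurrence in $v$ of a pattern of Figure \ref{fig:patterns}, by taking the opening moves of the dance of $a$ together with the move of $b$ (left) or the opening moves of the dance of $b$ (right).
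\end{proposition}

For example, take the room $\{0,1,2\}\times\{0,1\}$ with agents at $(0,0)$ and $(2,1)$. Either agent can be the dancer in a knight pattern, so the link has two empty $2$--simplices, as found in \cite[Appendix A.4]{BT23}. If we add a third agent at $(1,0)$, then no dance is admissible and the link is flag. The floor cells in the patterns therefore matter, as well as the displacement between the agents.

\begin{remark}
Every empty simplex uses at least three different directions. Hence the moves in any two fixed directions span a flag subcomplex of $lk(v)$. For the directions left and down, this recovers the consequence of \cite[Lemma 4.3]{ABKMS23} mentioned in Section \ref{sec:intro}.
\end{remark}

\section{Conclusions and future directions}

The two parts of the Burns--Tang theorem have a common cause: the moves in an empty simplex point in distinct directions. In particular, an empty simplex has at most four vertices because the square grid has four directions.

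Like the theorem itself, our argument is limited to planar, agent-only gridworlds. It relies on each support being the set of cells an agent reaches by taking some of its chosen steps. When agents can push or pull objects, supports no longer have this form. It would be interesting to know whether those gridworlds admit a natural choice of cubes for which a similar cancellation holds.

\begin{thebibliography}{ABKMS23}
\small

\bibitem[ABKMS23]{ABKMS23}
H.~Alpert, U.~Bauer, M.~Kahle, R.~MacPherson, and K.~Spendlove, \emph{Homology of configuration spaces of hard squares in a rectangle}, Algebraic \& Geometric Topology \textbf{23} (2023), no.~6, 2593--2626. arXiv:2010.14480.

\bibitem[AG04]{AG04}
A.~Abrams and R.~Ghrist, \emph{State complexes for metamorphic robots}, The International Journal of Robotics Research \textbf{23} (2004), no.~7--8, 811--826.

\bibitem[AGK25]{AGK25}
O.~Alvarado-Gardu\~no, J.~Gonz\'alez, and M.~Kahle, \emph{A combinatorial genesis of the right-angled relations in Artin's classical braid groups}, arXiv:2504.12201, 2025.

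\bibitem[BH99]{BH99}
M.~R. Bridson and A.~Haefliger, \emph{Metric spaces of non-positive curvature}, Grundlehren der mathematischen Wissenschaften, vol.~319, Springer, 1999.

\bibitem[BT23]{BT23}
T.~F. Burns and R.~Tang, \emph{Detecting danger in gridworlds using Gromov's Link Condition}, Transactions on Machine Learning Research (2023). arXiv:2201.06274.

\bibitem[GP07]{GP07}
R.~Ghrist and V.~Peterson, \emph{The geometry and topology of reconfiguration}, Advances in Applied Mathematics \textbf{38} (2007), no.~3, 302--323.

\bibitem[Gro87]{Gro87}
M.~Gromov, \emph{Hyperbolic groups}, Essays in Group Theory (S.~M. Gersten, ed.), Springer, 1987, pp.~75--263.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Background on links and empty simplices}\label{app:background}

\paragraph{Links.}
The \emph{link} $lk(v)$ of a vertex $v$ in a cube complex has a vertex for each edge at $v$. A set of these spans a simplex when it is the set of edges at $v$ of some cube. In $\mathcal{S}'$, the vertices of $lk(v)$ are the moves admissible at $v$, and Definition \ref{def:complex} reads as follows.
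\begin{itemize}
\item[(L)] A set of admissible moves spans a simplex of $lk(v)$ exactly when it arises from a commuting set at $v$ by replacing each dance with its two opening moves.
\end{itemize}

\paragraph{Empty simplices.}
A \emph{clique} in a simplicial complex is a finite set of pairwise adjacent vertices, and the complex is \emph{flag} if every clique spans a simplex. For $n\geq2$, an \emph{empty $n$--simplex} is a set of $n+1$ vertices which does not span a simplex, although all of its proper subsets do. These are exactly the minimal cliques that span no simplex. A complex is therefore flag if and only if it has no empty simplex.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

We first express (L) as an equation. Let $\sigma$ be a set of moves admissible at $v$, and put $\sigma_a=\{e:(a,e)\in\sigma\}$ for each agent $a$. Write $\Sigma P$ for the sum of a set $P$ of directions, with $\Sigma\emptyset=0$. A \emph{collision} in $\sigma$ is an equality
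\begin{equation}\label{eq:collision}
a+\Sigma P=b+\Sigma Q,\qquad\text{where $a\neq b$ are agents, } P\subseteq\sigma_a,\ Q\subseteq\sigma_b.
\end{equation}
It \emph{uses} the moves $(a,e)$ with $e\in P$ and the moves $(b,e)$ with $e\in Q$.

\begin{lemma}\label{lem:collision}
Let $\sigma$ be a clique in $lk(v)$. Then each $\sigma_a$ consists of at most two directions, perpendicular if there are two. Moreover, $\sigma$ spans a simplex if and only if it has no collision.
\end{lemma}

\begin{proof}
Two moves of an agent $a$ both have $a$ in their support. By (L), they can only be adjacent as the opening moves of an admissible dance, and then they are perpendicular. No three directions are pairwise perpendicular. So each non-empty $\sigma_a$ specifies one admissible move or dance, with support
\[
F_a=\{a+\Sigma P: P\subseteq\sigma_a\}.
\]
By (L) again, $\sigma$ spans a simplex exactly when these supports are pairwise disjoint. Including the sets $F_a=\{a\}$ with $\sigma_a=\emptyset$ changes nothing, since an admissible support holds only one agent. Finally, a collision is just a common cell of two of the sets $F_a$.
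\end{proof}

By Appendix \ref{app:background}, both parts of Theorem \ref{thm:main} follow from the next statement.

\begin{theorem*}
Let $v$ be a state of an agent-only gridworld. Every empty simplex $\sigma$ of $lk(v)$ has three or four vertices, and consists of moves of two agents forming a pattern of Figure \ref{fig:patterns}.
\end{theorem*}

\begin{proof}
By Lemma \ref{lem:collision}, $\sigma$ has a collision $a+\Sigma P=b+\Sigma Q$, and no proper subset of $\sigma$ has one. So this collision uses every move of $\sigma$, giving $|P|+|Q|=|\sigma|\geq3$. Also $P\cap Q=\emptyset$, because cancelling a common direction from both sides would give a collision using fewer moves.

Name the agents so that $|P|\geq|Q|$. Then $P=\{e,f\}$ is the perpendicular pair of a dance of $a$, and $Q$ is a non-empty subset of the two remaining directions $\{-e,-f\}$. Hence $|\sigma|$ is $3$ or $4$, and
\[
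b-a\;=\;e+f-\Sigma Q\;\in\;\{\,2e+f,\ \ e+2f,\ \ 2e+2f\,\}.
\]
This is a knight move or a $2$--step bishop move. The admissible supports $F_a$ and $F_b$ form the corresponding pattern, with the cell $\times$ at $a+e+f$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}\label{app:converse}

\begin{proof}
We have just shown that every empty simplex has the stated form. Conversely, let $\sigma$ come from a pattern. Then $\sigma_a=\{e,f\}$ is a perpendicular pair, $\sigma_b$ is a non-empty subset of $\{-e,-f\}$, and $a+\Sigma\sigma_a=b+\Sigma\sigma_b$. Suppose that $a+\Sigma P=b+\Sigma Q$ with $P\subseteq\sigma_a$ and $Q\subseteq\sigma_b$. Subtracting gives
\[
\Sigma(\sigma_a\setminus P)=\Sigma(\sigma_b\setminus Q).
\]
In the basis $e,f$, the left side has non-negative coordinates and the right side has non-positive coordinates. Both sides therefore vanish, which forces $P=\sigma_a$ and $Q=\sigma_b$.

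A subset of $\sigma$ specifies at most one admissible move or dance for each of $a$ and $b$, and we have shown that the supports overlap exactly when the subset is all of $\sigma$. By (L), $\sigma$ is an empty simplex.
\end{proof}

\end{document}
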